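# Exponentially Small Hallucination Rates in Arbitrary Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing likelihood while capping the probability of an invalid output at $\alpha$ is a non-convex problem. A recent algorithm solves it for "powerful" exponential families with well-conditioned, sub-exponential statistics. Its cost is polynomial in $1/\alpha$, even with an oracle that samples the model's invalid outputs. Using the same oracles, we remove the covariance and tail assumptions and make the dependence on $1/\alpha$ logarithmic. In dimension $k$ and at accuracy $\varepsilon$, our algorithm draws $\widetilde O(k/\varepsilon+\log(e/\alpha)/\varepsilon^2)$ invalid samples. It makes $O(1/(\sigma\varepsilon^2))$ invalidity queries, where $\sigma$ is the larger of $\alpha$ and the hallucination rate of the unconstrained fit. We prove that these counts are optimal up to logarithmic factors. If the returned model may abstain with a fixed probability, powerfulness is unnecessary as well.

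## 1 Introduction

A model fitted only to valid examples can still put substantial probability on invalid outputs. Let $S$ be the invalid part of an output space $X$, and let $x_1,\dots,x_n\notin S$ be the data. For an exponential family $p_\theta(x)=h(x)e^{\langle\theta,T(x)\rangle-A(\theta)}$ with $\theta\in\Theta\subseteq\mathbb R^k$, the benchmark is

$$
\mathrm{OPT}_\alpha=\inf\{\mathcal L(\theta):p_\theta(S)\le\alpha\},\qquad \mathcal L(\theta)=-\frac1n\sum_{i=1}^n\log p_\theta(x_i). \tag{1}
$$

We call $\mathcal L$ the negative log-likelihood (NLL), and write $\theta_0$ for its unconstrained minimizer.

Anonymous (2026, Theorem 8) approximates (1) using invalidity queries and *truncated samples*, which are draws from $p_\theta$ conditioned on $S$. That theorem has three limitations.

- It requires $\lambda I\preceq\mathrm{Cov}_{p_\theta}(T)\preceq LI$ on all of $\Theta$ and a sub-exponential tail scale $K$.
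- Its query count and running time are polynomial in $1/\alpha$.
- The family must be *powerful*: whenever $0<\beta<p_\theta(S)$, some $\theta'$ has $p_{\theta'}(S)=\beta$ and $\mathcal L(\theta')\le\mathcal L(\theta)+\log(p_\theta(S)/\beta)$.

**Why the regularity assumptions matter.** These hypotheses exclude every model on a finite output space, including softmax and Ising models.

**Claim 1 (Bounded statistics are excluded).** *If $T$ is bounded, $S$ has positive probability, and $\mathrm{Cov}_{p_\theta}(T)\succeq\lambda I\succ0$ on a convex domain $\Theta$, then the family is not powerful.*

Indeed, $\lambda\|\theta-\theta'\|\le\|\nabla A(\theta)-\nabla A(\theta')\|\le2\sup\|T\|$, so $\Theta$ is bounded. The gradient of $\log p_\theta(S)$ is a difference of two means of $T$ and is also bounded. Hence $p_\theta(S)$ stays away from zero.

**Abstention and capacity.** As in Hanneke et al. (2018), one may allow a valid fallback symbol $\perp\notin X$. The *abstaining model* $(1-\pi)p_\theta+\pi\delta_\perp$ has invalid mass $(1-\pi)p_\theta(S)$ and NLL $\mathcal L(\theta)-\log(1-\pi)$. It pays for abstention in likelihood, and it needs no oracle at generation time. Let $\mathrm{OPT}^\perp_\alpha\le\mathrm{OPT}_\alpha$ be the optimum over these models. To return a member of the family itself, we use the following condition.

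**Definition 2 (Separation).** Put $Y(x)=T(x)-\frac1n\sum_iT(x_i)$. An instance is *separated* if some $u\ne0$ satisfies $\langle u,Y(x)\rangle\le0$ for $p_{\theta_0}$-almost every $x\in S$.

No margin is required, and the algorithm is not told $u$. Every instance covered by the earlier theorem is separated (Proposition 4).

**Our result.** Let $\ell=1+\log(1/\alpha)$ and $\sigma=\max\{\alpha,p_{\theta_0}(S)\}$. The table compares the two theorems at constant failure probability and invalid mass at most $(1+\varepsilon)\alpha$. The notation $\widetilde O$ hides powers of $\log(k\ell/(\sigma\varepsilon))$.

| | Anonymous (2026) | Theorem 7 below |
|---|---|---|
| Covariance and tail bounds | required | none |
| Capacity assumption | powerfulness | none with abstention; separation without |
| NLL | $\le\mathrm{OPT}_\alpha+\varepsilon$ | $\le\mathrm{OPT}_\alpha$ |
| Truncated samples | $\mathrm{poly}(k,L,\lambda^{-1},K,\varepsilon^{-1},\ell)$ | $\widetilde O(k/\varepsilon+\ell/\varepsilon^2)$ |
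| Invalidity queries | polynomial in these and $1/\alpha$ | $O(1/(\sigma\varepsilon^2))$ |
| Effect of conditioning on time | polynomial | polylogarithmic |

The earlier conditional KL guarantee is retained. When the unconstrained fit hallucinates with constant probability, our whole cost is polynomial in $\log(1/\alpha)$, an exponential improvement. Theorem 12 gives matching lower bounds. Proposition 13 shows that powerfulness alone cannot replace separation.

**A family with all the required access.** Take product distributions on $\{0,1\}^k$, let a CNF formula define validity, and suppose no coordinate is constant in the data. Then $S$ is a union of subcubes. The method of Karp et al. (1989) supplies truncated samples and a relative estimate of $p_{\theta_0}(S)$ in expected polynomial time. On the region we search, $|\theta_i|\le n(\ell+1)$ and $\|\nabla\mathcal L\|\le\sqrt k$. Theorem 7(a) therefore runs in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\alpha)$, for every formula.

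### 1.1 Technical approach

We start from two ingredients of Anonymous (2026): the convex function $F(\theta)=\mathcal L(\theta)+\log p_\theta(S)$, and its minimization over sublevels of $\mathcal L$. We replace the rest of that algorithm in four steps.

1. **Optimization.** The exponential moments of a truncated sample are determined by differences of $F$. We design a center-of-gravity method whose analysis needs only these moments. Each sample makes one soft cut.
2. **Mass estimation.** We measure invalid mass directly only at $\theta_0$. Other values of $F$ come from integrating its derivative along a segment. Convexity controls the variance.
3. **Outer search.** A damped secant iteration approaches the optimal sublevel from below. It takes logarithmically many steps and never visits a model with invalid mass below $\alpha$.
4. **Removing abstention.** We run the cutting method on a convex set far outside the sublevel, and pull each query back to the boundary.

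### 1.2 Related work

Hanneke et al. (2018) introduced learning with an invalidity oracle. Anonymous (2026) is the closest work. From it we take the objective $F$, the identification of the target sublevel, the existence and random guessing of a non-increasing direction, and the first-order KL argument. Its nested sublevels come from Karatapanis et al. (2025), who build on Daskalakis et al. (2018) and Lee et al. (2023). Conditional sampling also reduces the cost of rare chance constraints under power-law tails (Blanchet et al., 2020). Kalavasis et al. (2026) study the different task of learning to sample a language in total variation.

Our optimizer combines the center-of-gravity method (Levin, 1965; Newman, 1965), its sampled implementation (Bertsimas & Vempala, 2004), and the volume argument for continuous exponential weights (Cover, 1991; Hazan et al., 2007). Feldman et al. (2017) analyze hard cuts with estimated gradients. Pulling queries back along a ray is related to the gauge projections of Mhammedi (2022). Our secant potential resembles Radzik's (1992) analysis of Newton's method.

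Integrating a log-partition derivative is known as path sampling (Gelman & Meng, 1998). For Gibbs distributions with bounded Hamiltonians, sample counts nearly linear in the log ratio are known (Štefankovič et al., 2009; Huber, 2015; Harris et al., 2026), as are lower bounds (Harris & Kolmogorov, 2020; Guo et al., 2026). We need a version for unbounded statistics. One of our lower bounds follows their approach of comparing nearby Gibbs instances, and must also withstand invalidity queries.

## 2 Model and oracles

The domain $\Theta$ is open and convex, and $A$ is finite on it. Let $p_\theta^S$ be $p_\theta$ conditioned on $S$. Write

$$
s(\theta)=p_\theta(S),\quad s_0=s(\theta_0),\quad\mathcal L_0=\mathcal L(\theta_0),\quad C_c=\{\theta\in\Theta:\mathcal L(\theta)\le\mathcal L_0+c\}.
$$

Throughout, $\theta_0$ exists and $C_\ell$ is compact. Compactness follows from existence for a minimal family on its full, open natural domain. For $0<c\le\ell$, the set $C_c$ is a convex body, and $\mathcal L=\mathcal L_0+c$ on its boundary.

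When $s_0>0$, extend $F$ to all of $\mathbb R^k$ by

$$
F(x)=\mathcal L_0+\log\mathbb E_{p_{\theta_0}}\big[\mathbf 1_Se^{\langle x-\theta_0,Y\rangle}\big]\in(-\infty,\infty].
$$

It is convex by Hölder's inequality and lower semicontinuous by Fatou's lemma. A change of measure gives the identity on which the algorithm rests:

$$
\mathbb E_{p_\theta^S}\,e^{\langle x-\theta,Y\rangle}=e^{F(x)-F(\theta)}\qquad(\theta\in\Theta,\ x\in\mathbb R^k). \tag{2}
$$

On $\Theta$, the gradient and Hessian of $F$ are the mean and covariance of $Y$ under $p_\theta^S$. In a separated instance, $F$ is non-increasing in the direction $u$.

**Definition 3 (Access).** The algorithm is given $\theta_0$ and can sample $p_{\theta_0}$. It can evaluate $T$, test membership in $C_\ell$, and evaluate $\mathcal L$ there. An *invalidity query* returns $\mathbf 1_S(x)$. A *truncated call* at $\theta$ returns an independent draw from $p_\theta^S$, provided $s(\theta)\ge\alpha$.

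All of this is available in the setting of Anonymous (2026). We count exact real operations, including exponentials and logarithms.

**Proposition 4 (Powerfulness and separation).** *If the family is powerful and $A$ is bounded above on bounded subsets of $\Theta$, then the instance is separated. If $\Theta=\mathbb R^k$, powerfulness and separation are equivalent.*

The bound $\mathrm{Cov}_{p_\theta}(T)\preceq LI$ implies the condition on $A$ by Taylor's theorem. Appendix A has the proof.

## 3 Sublevels and truncated estimates

In this section assume $s_0>\alpha$. For $0\le c\le\ell$, set

$$
m(c)=\min_{C_c}F,\qquad\varphi(c)=m(c)-\mathcal L_0-c-\log\alpha .
$$

**Lemma 5 (The target sublevel).**

1. *If $c\le s_0/4$ and $\theta\in C_c$, then $|F(\theta)-F(\theta_0)|\le5\sqrt{c/s_0}$.*
2. *The function $\varphi$ is convex and strictly decreasing, with $\varphi(0)=\log(s_0/\alpha)$. It has a zero $c_*\in(0,\ell)$.*
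3. *If $c\le c_*$ and $\theta\in C_c$, then $s(\theta)\ge\alpha$ and $m(c)\le F(\theta)\le m(c)+\ell$.*
4. *We have $\mathrm{OPT}^\perp_\alpha=\mathcal L_0+c_*$. In a separated instance, $\mathrm{OPT}_\alpha$ has the same value and is attained, and every optimum minimizes $F$ on $C_{c_*}$.*

The proof is in Appendix A. The bound on the range of $F$ in part 3 takes the place of all moment assumptions. It also lets us evaluate $F$ without further invalidity queries.

**Lemma 6 (Integration along a segment).** *Let $c\le c_*$, $\theta\in C_c$, $0<\eta\le1$, and $0<\widehat s\le\min\{1,2s_0\}$. Let $J$ be the least integer with $\tau:=2^{-J}\le\widehat s\eta^2/(10^4\ell)$, and put $\theta^-=\tau\theta_0+(1-\tau)\theta$. Then $F(\theta^-)\le F(\theta)+\eta/8$. Moreover, for $\delta'<1/2$,*

$$
O\big(J^2\ell\eta^{-2}\log(1/\delta')\big)
$$

*truncated calls in $C_c$ estimate $F(\theta^-)-F(\theta_0)$ within $\eta/4$, with probability at least $1-\delta'$.*

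The variance of a sample can be very large at individual points of the segment. Its integral, however, is a difference of slopes of a bounded convex function. Appendix B exploits this by sampling at random locations.

## 4 Optimization without regularity assumptions

**Theorem 7 (Main theorem).** *Let $0<\alpha<1$, $0<\varepsilon\le1$ and $0<\delta<1/2$. Consider any exponential family and invalid set, with $C_\ell$ compact and the access of Definition 3. Put $\Lambda=\log(ek\ell/(\sigma\varepsilon\delta))$. There is a randomized algorithm for which the following holds with probability at least $1-\delta$. It makes*

$$
O\!\left(\frac{\log(1/\delta)}{\sigma\varepsilon^2}\right)\text{ invalidity queries}\qquad\text{and}\qquad O\!\left(\frac{k\Lambda^3}{\varepsilon}+\frac{\ell\Lambda^5}{\varepsilon^2}\right)\text{ truncated calls},
$$

*and every invalidity query is on a sample from $p_{\theta_0}$.*

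*(a) With no capacity assumption, it returns an abstaining model with NLL at most $\mathrm{OPT}^\perp_\alpha\le\mathrm{OPT}_\alpha$ and invalid mass at most $(1+\varepsilon)\alpha$.*

*(b) If the instance is separated, it also returns $\widehat\theta\in\Theta$ with*

$$
\mathcal L(\widehat\theta)\le\mathrm{OPT}_\alpha,\qquad p_{\widehat\theta}(S)\le(1+\varepsilon)\alpha,\qquad\mathrm{KL}(p^S_{\theta^\star}\|p^S_{\widehat\theta})\le\varepsilon. \tag{3}
$$

*The last bound holds for every optimum $\theta^\star$ of (1), provided $s_0>0$.*

*Given $R,G$ such that $\|\theta-\theta_0\|\le R$ and $\|\nabla\mathcal L(\theta)\|\le G$ on $C_\ell$, the work beyond these oracle calls is polynomial in $k$, $1/\varepsilon$, $\ell$, $\log(1/\delta)$ and $\log(2RG)$.*

**What the theorem contains.** Under the hypotheses of Anonymous (2026, Theorem 8), part (b) applies by Proposition 4. One may then take $R=\sqrt{2\ell/\lambda}$ and $G=LR$, so $RG=2\ell L/\lambda$.

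The constraint can also be met exactly. Extra abstention shows that $\mathrm{OPT}^\perp_{\alpha/(1+\varepsilon)}\le\mathrm{OPT}^\perp_\alpha+\varepsilon$. By Lemma 5(4), running either part at level $\alpha/(1+\varepsilon)$ gives invalid mass at most $\alpha$ and NLL at most $\mathrm{OPT}_\alpha+\varepsilon$. This uses $C_{\ell+1}$ and oracle threshold $\alpha/2$, both of which the earlier hypotheses provide.

From now on, $\eta=\varepsilon/1000$.

### 4.1 Soft cuts from single samples

Fix $\kappa=10^{-8}$; we do not optimize constants. Define the log-concave function $\psi(y)=\exp(\kappa(1-e^y))$.

**Algorithm 1: Soft center of gravity on a convex body $D$.** Let $\rho_1$ be uniform on $D$. For $t=1,\dots,N$:

1. Choose $z_t\in D$ with $\|\mathrm{Cov}(\rho_t)^{-1/2}(z_t-\mathrm{mean}(\rho_t))\|\le1/N$.
2. Receive a vector $g_t$.
3. Set $\rho_{t+1}(x)\propto\rho_t(x)\,\psi(\langle g_t,x-z_t\rangle)$.

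Return a uniformly random index $t$.

**Proposition 8 (Soft cuts).** *Let $0<\xi\le1/10$, and let $U\subseteq D$ be a fixed set of positive volume. Suppose that in each round a number $\Delta_t\ge0$ is determined by the history up to the choice of $z_t$, and that*

$$
\mathbb E\big[e^{\langle g_t,x-z_t\rangle}\mid\text{history}\big]\le e^{\xi-\Delta_t}\qquad(x\in U). \tag{4}
$$

*If $N\ge(\kappa\xi)^{-1}\big(2+\log(\mathrm{vol}\,D/\mathrm{vol}\,U)\big)$, then the returned index has $\Delta_t\le10\xi$ with probability at least $2/3$.*

The function $\psi$ is chosen for two reasons. The expectation of its logarithm is given exactly by (2). And a cut by $\psi$ through the centroid never increases total weight, however long $g_t$ is. Appendix C proves the proposition. It also implements step 1 in polynomial time, with overall success probability at least $1/2$.

**Lemma 9 (Solving one sublevel).** *Let $0<c\le c_*$, and let $\widehat s\le1$ satisfy $|\log(\widehat s/s_0)|\le\eta/4$. With probability at least $1-\delta'$, one can find $w\in\operatorname{int}C_c$ and a number $\widehat\varphi$ such that*

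$$
F(w)\le m(c)+\eta,\qquad|\widehat\varphi-\varphi(c)|\le\eta .
$$

*This takes $O\big(k\Lambda\eta^{-1}\log(1/\delta')+\ell\Lambda^2\eta^{-2}\log^2(1/\delta')\big)$ truncated calls.*

*Proof.* Run Algorithm 1 on $D=C_c$, with $g_t=Y(Z_t)$ and $Z_t\sim p^S_{z_t}$. Let $b$ minimize $F$ on $C_c$. Take $\xi=\eta/80$ and $U=b+(\xi/\ell)(C_c-b)$. By convexity and Lemma 5(3), $F\le m(c)+\xi$ on $U$. Thus (2) gives (4) with $\Delta_t=F(z_t)-m(c)$. The log volume ratio is $k\log(\ell/\xi)$.

Among $O(\log(1/\delta'))$ runs, one returns a point with gap at most $\eta/8$, except with probability $\delta'/2$. Apply Lemma 6 to all returned points, with total failure probability $\delta'/2$. Let $w$ be the point $\theta^-$ with the smallest estimate $E$. It is interior because $\mathcal L(w)\le\mathcal L_0+(1-\tau)c$. Also,

$$
-\eta/4\le E-\big(m(c)-F(\theta_0)\big)\le\eta/2,\qquad F(w)\le m(c)+3\eta/4 .
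$$

Since $\varphi(c)=m(c)-F(\theta_0)+\log(s_0/\alpha)-c$, we can take $\widehat\varphi=E+\log(\widehat s/\alpha)-c$. ∎

### 4.2 The outer search

**Algorithm 2: Secant search from below.**

1. Let $M=\lceil C\eta^{-2}\log(1/\delta)\rceil$ for a large absolute constant $C$. Query samples from $p_{\theta_0}$ until $M$ are invalid. If $\lceil2M/\alpha\rceil$ draws do not suffice, return $\theta_0$.
2. Let $\widehat s$ be $M$ divided by the number of draws, and put $\widehat\varphi_0=\log(\widehat s/\alpha)$. If $\widehat\varphi_0\le20\eta$, return $\theta_0$. Otherwise set $c_0=0$ and $c_1=\widehat s\eta^2$.
3. For $i=1,2,\dots$, apply Lemma 9 at $c_i$ to obtain $w$ and $\widehat\varphi_i$. If $\widehat\varphi_i\le20\eta$, stop with $c=c_i$. Otherwise set
$$
c_{i+1}=c_i+(c_i-c_{i-1})\,\frac{\widehat\varphi_i-\eta}{\widehat\varphi_{i-1}-\widehat\varphi_i+3\eta}.
$$
4. For part (a), return $w$ with $1-\pi=e^{\mathcal L(w)-\mathcal L_0-c}$. For part (b), return the point given by Proposition 11 below.

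**Lemma 10 (No overshoot).** *Suppose step 3 is reached, $\widehat s\le2s_0$, and each $\widehat\varphi_i$ computed at a level $c_i\le c_*$ is within $\eta$ of $\varphi(c_i)$. Then every $c_i$ is at most $c_*$. The loop stops within $Q=1+\lfloor\log_2(\ell^3/(\widehat s\eta^4))\rfloor$ iterations, at a level with $\varphi(c)\le21\eta$.*

*Proof.* By Lemma 5(1), $\varphi(c_1)\ge19\eta-5\sqrt2\,\eta-\eta^2>0$, so $c_1<c_*$.

Write $h_i=c_i-c_{i-1}$. Suppose $c_{i-1}<c_i\le c_*$ and the loop continues. The denominator in step 3 exceeds $\varphi(c_{i-1})-\varphi(c_i)>0$. Convexity gives

$$
0=\varphi(c_*)\ge\varphi(c_i)-(c_*-c_i)\frac{\varphi(c_{i-1})-\varphi(c_i)}{h_i}.
$$

Hence $0<h_{i+1}\le c_*-c_i$.

For termination, let $r=\widehat\varphi_i/\widehat\varphi_{i-1}$. Both estimates exceed $20\eta$, so

$$
\frac{h_{i+1}}{h_i}\ge\frac{0.95\,r}{1.15-r}\ge2r^2,
$$

using $r(1.15-r)\le0.34$. Multiplying these bounds and using $\widehat\varphi_0\le\ell$,

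$$
\ell\ge h_{i+1}\ge2^ih_1(\widehat\varphi_i/\widehat\varphi_0)^2\ge2^i\,\widehat s\eta^4/\ell^2 .
$$

Thus the loop continues only when $i<Q$. ∎

### 4.3 Moving to the boundary

Abstention in step 4 uses up the likelihood budget that $w$ leaves unspent. To avoid abstaining, we need a near-minimizer of $F$ that spends this budget itself.

**Proposition 11 (A boundary near-minimizer).** *Suppose the instance is separated, $0<c\le c_*$, and $w\in\operatorname{int}C_c$ has $F(w)\le m(c)+\eta$. Using $O(\Lambda^2(k/\eta+1/\eta^2))$ truncated calls, one can find, with probability at least $1-\delta/4$, a point $\widehat\theta\in C_c$ with*

$$
\mathcal L(\widehat\theta)\ge\mathcal L_0+c-\eta,\qquad F(\widehat\theta)\le m(c)+47\eta .
$$

Separation puts points with small $F$ far outside $C_c$, and a random distant cap contains some of them with constant probability. The oracle need not work on that cap. However, a sample taken at the boundary of $C_c$ and suitably rescaled still satisfies (4) there. Appendix D gives the proof.

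### 4.4 Proof of the main theorem

**The initial estimate.** If $s_0=0$, step 1 returns $\theta_0$. Otherwise let $n_M$ be the index of the $M$th invalid draw in an infinite sequence. Apply multiplicative Chernoff bounds to the invalid counts among the first $\lfloor e^{\pm\eta/4}M/s_0\rfloor$ draws. With probability at least $1-\delta/4$, they give

$$
|\log(M/n_M)-\log s_0|\le\eta/4 .
$$

On this event, step 1 makes $O(M/\sigma)$ queries. A return in step 1 implies $s_0<\alpha$, and a return in step 2 implies $s_0\le\alpha e^{21\eta}$. In both cases $\theta_0$ meets the NLL and mass bounds. If step 3 is reached, then $s_0>\alpha$.

**Likelihood and invalid mass.** Give each of the first $Q=O(\Lambda)$ sublevel solves failure probability $\delta/(2Q)$, and abort if more are needed. If they succeed, Lemma 10 gives $c\le c_*$ and $\varphi(c)\le21\eta$. By Lemma 5(3), every truncated call is made at invalid mass at least $\alpha$.

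The abstaining model has NLL $\mathcal L_0+c\le\mathrm{OPT}^\perp_\alpha$. Its invalid mass is $e^{F(w)-\mathcal L_0-c}\le\alpha e^{22\eta}$.

In part (b), $\mathcal L(\widehat\theta)\le\mathcal L_0+c\le\mathrm{OPT}_\alpha$, and

$$
\log\frac{s(\widehat\theta)}\alpha=F(\widehat\theta)-\mathcal L(\widehat\theta)-\log\alpha\le\varphi(c)+48\eta\le69\eta\le\log(1+\varepsilon).
$$

**Conditional KL.** If $0<s_0\le\alpha$, the algorithm returns $\theta_0$. Then $p_{\theta^\star}=p_{\theta_0}$ by (5) in Appendix A.

If $s_0>\alpha$, the output lies in $C_{c_*}$, on which $\theta^\star$ minimizes $F$. By (2) and first-order optimality,

$$
\mathrm{KL}(p^S_{\theta^\star}\|p^S_{\widehat\theta})=F(\widehat\theta)-F(\theta^\star)-\langle\nabla F(\theta^\star),\widehat\theta-\theta^\star\rangle\le F(\widehat\theta)-m(c_*).
$$

Since $m(c_*)=\mathrm{OPT}_\alpha+\log\alpha$, the first two bounds in (3) make this at most $\varepsilon$.

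**Costs.** Summing Lemma 9 over $Q$ solves and adding Proposition 11 gives the stated number of truncated calls. The failure probabilities total at most $\delta$. Each sublevel used contains the ball of radius $\widehat s\eta^2/G$ about $\theta_0$ and lies in the ball of radius $R$. Appendices C and D therefore give the time bound. ∎

### 4.5 Limits of further improvement

**Theorem 12 (Matching lower bounds).** *Fix $k\ge1$, $0<\alpha\le\sigma\le1/32$ and $0<\varepsilon\le1/400$. Consider separated instances with finite $X$, unrestricted natural parameters of dimension at most $k$, and $s_0\ge\sigma$. Suppose an algorithm makes at most $q_I$ invalidity queries and $q_T$ truncated calls. Suppose that on each such instance, with probability at least $0.9$, it returns a possibly abstaining model with NLL at most $\mathrm{OPT}_\alpha+\varepsilon$ and invalid mass at most $(1+\varepsilon)\alpha$. Then*

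$$
q_I=\Omega\!\left(\frac1{\sigma\varepsilon^2}\right),\qquad q_I+q_T=\Omega\!\left(\frac k\varepsilon+\frac\ell{\varepsilon^2}\right).
$$

*This holds even if truncated calls are answered exactly at every parameter.*

Thus the total oracle complexity is $\widetilde\Theta\big(k/\varepsilon+(\ell+1/\sigma)/\varepsilon^2\big)$.

**Proposition 13 (Powerfulness alone is insufficient).** *For each $k\ge2$ there are a $k$-dimensional family, a data set with compact NLL sublevels, and $2^k$ invalid sets for each of which the family is powerful, with the following property. If $S$ is uniform among these sets, an algorithm making $q$ oracle calls finds $\theta$ with $p_\theta(S)\le1/4$ with probability at most $(2q+1)/2^k$.*

The proofs are in Appendices E and F.

**Scope.** The guarantees concern empirical likelihood and noiseless oracles. The logarithmic dependence on $1/\alpha$ relies on the truncated oracle. Simulating one call by rejection can cost $1/\alpha$ invalidity queries in expectation. If a relative estimate of $s_0$ is supplied, no invalidity queries are needed. Theorem 12 is a worst-case statement, and particular families may admit better bounds.

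## A Separation and the target sublevel

*Proof of Proposition 4.* If $s_0=0$, both properties are vacuous, so assume $s_0>0$. Powerfulness says that from any $\theta$, every smaller positive mass can be reached without increasing $F$. Take $\theta_j$ with $s(\theta_j)\to0$ and $F(\theta_j)\le F(\theta_0)$.

On a bounded subset of $\Theta$, the function $\mathcal L$ is bounded above by hypothesis, and $F$ is bounded below by its tangent plane at $\theta_0$. So $s=e^{F-\mathcal L}$ is bounded away from zero there, and the sequence $\theta_j$ is unbounded.

The closed convex set $\{F\le F(\theta_0)\}$ therefore contains a ray $\theta_0+tu$. By (2), $\mathbb E_{p^S_{\theta_0}}e^{t\langle u,Y\rangle}\le1$ for all $t>0$. Letting $t\to\infty$ gives separation.

If $\Theta=\mathbb R^k$, the condition on $A$ holds by continuity. For the converse, follow $\theta+tu$ from any $\theta$. Along this ray $F$ does not increase. Also $\mathcal L\to\infty$, because $\mathcal L$ is convex and $C_\ell$ is bounded. Hence $s\to0$, and by continuity $s$ takes every smaller positive value. ∎

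*Proof of Lemma 5.* (1) Optimality of $\theta_0$ gives $\mathbb E_{p_{\theta_0}}Y=0$, and so

$$
\mathcal L(\theta)-\mathcal L_0=\mathrm{KL}(p_{\theta_0}\|p_\theta)\ge\int\big(\sqrt{p_{\theta_0}}-\sqrt{p_\theta}\big)^2\ge\big(\sqrt{s_0}-\sqrt{s(\theta)}\big)^2. \tag{5}
$$

The last step is the triangle inequality in $L^2(S)$. With $a=\sqrt{c/s_0}\le1/2$, we obtain $|\log(s(\theta)/s_0)|\le-2\log(1-a)\le4a$. Add $0\le\mathcal L(\theta)-\mathcal L_0\le c\le a$.

(2) A convex combination of points of $C_c$ and $C_d$ lies in the sublevel with the correspondingly combined height. Since $F$ is convex, so is $m$. It is also non-increasing, so $\varphi(d)\le\varphi(c)-(d-c)$ for $d>c$.

Part 1 gives the value of $\varphi(0)$ and continuity at $0$. Convexity gives continuity on $(0,\ell)$. Finally, $\varphi(\log(s_0/\alpha))\le0$ and $\log(s_0/\alpha)<\ell$, so a zero exists.

(3) Here $\varphi(c)\ge0$. Thus $\log s(\theta)\ge m(c)-\mathcal L_0-c\ge\log\alpha$, and

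$$
F(\theta)\le\mathcal L(\theta)\le\mathcal L_0+c\le m(c)+\log(1/\alpha).
$$

(4) Every abstaining model with parameter $\theta$ satisfies

$$
\text{NLL}+\log(\text{invalid mass})=F(\theta). \tag{6}
$$

If its NLL is $\mathcal L_0+c$ with $c<c_*$, then $\theta\in C_c$, and its invalid mass is at least $\alpha e^{\varphi(c)}>\alpha$. Conversely, let $b$ minimize $F$ on $C_{c_*}$. Choosing $1-\pi=e^{\mathcal L(b)-\mathcal L_0-c_*}$ gives NLL $\mathcal L_0+c_*$ and mass $\alpha$.

Under separation, move $b$ along $u$ to the boundary of $C_{c_*}$. It remains a minimizer, and now has mass $\alpha$ with $\pi=0$. Any optimum $\theta^\star$ therefore lies in $C_{c_*}$ and has $F(\theta^\star)\le\mathcal L_0+c_*+\log\alpha=m(c_*)$. ∎

## B Integration along a segment

*Proof of Lemma 6.* Let $f(t)=F(\theta_0+t(\theta-\theta_0))$. On $[0,1]$ it is convex, and its range has length at most $\ell$. Hence $f(1-\tau)\le f(1)+\tau\ell\le f(1)+\eta/8$, and

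$$
-\ell/t\le f'(t)\le\ell/(1-t)\qquad(0<t<1). \tag{7}
$$

The point with parameter $t=\tau$ lies in $C_{\tau\ell}$. Lemma 5(1) gives $|f(\tau)-f(0)|\le5\sqrt2\,\eta/100\le\eta/8$. It remains to estimate $\int_\tau^{1-\tau}f'$ within $\eta/8$.

Cover $[\tau,1-\tau]$ by the blocks $[2^{-j-1},2^{-j}]$, $1\le j<J$, and their reflections about $1/2$. A block of length $h$ is at distance at least $h$ from both $0$ and $1$. By (7), the integral of $f''$ over it is at most $2\ell/h$.

Split each block into $P=\lceil2048J\ell/\eta^2\rceil$ equal cells. Independently in each cell $i$, choose $t_i$ uniformly, take a truncated sample at the corresponding parameter, and record $W_i=\langle\theta-\theta_0,Y\rangle$. Given $t_i$, this has mean $f'(t_i)$ and variance $f''(t_i)$. So $(h/P)\sum_iW_i$ is unbiased for the integral of $f'$ over the block.

Let $v_i$ be the integral of $f''$ over cell $i$. Then

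$$
\mathrm{Var}\,W_i=\mathbb Ef''(t_i)+\mathrm{Var}\,f'(t_i)\le(P/h)v_i+v_i^2 .
$$

Since $\sum_iv_i\le2\ell/h$, the block estimate has variance at most $2\ell/P+4\ell^2/P^2\le4\ell/P$.

The sum over blocks has variance at most $8J\ell/P\le\eta^2/256$. By Chebyshev's inequality, its error is at most $\eta/8$ with probability at least $3/4$. It uses at most $2JP$ calls. Take the median of $O(\log(1/\delta'))$ copies. ∎

## C Soft cuts and their cost

### C.1 A scalar inequality

We use two facts about a log-concave density on $\mathbb R$ with standard deviation $d$. The density is at most $1/d$, and each side of the mean has probability at least $1/e$ (Lovász & Vempala, 2007, Section 5).

**Lemma 14.** *If $W$ has a log-concave density with standard deviation $d$, and $|\mathbb EW|\le\beta d$, then $\mathbb E\psi(W)\le1+2\beta$.*

*Proof.* Shifting a unimodal density by $a$ changes it in total variation by at most $|a|$ times its supremum. Since $0\le\psi\le2$, it suffices to show $\mathbb E\psi(W)\le1$ when $\mathbb EW=0$.

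Put $H=\min\{e^W,300\}-1$. Then

$$
\psi(W)\le e^{-\kappa H}\le1-\kappa H+\kappa^2H^2 .
$$

Also $|H|\le300\min\{|W|,1\}$, so $\kappa\,\mathbb EH^2\le10^{-3}\min\{d^2,1\}$. It is therefore enough to prove $\mathbb EH\ge10^{-3}\min\{d^2,1\}$.

If $d\ge12$, then $\Pr(W\ge3)\ge1/e-1/4$. Hence $\mathbb EH\ge e^3(1/e-1/4)-1\ge1$.

If $d<12$, we use the pointwise bound

$$
\min\{e^y,300\}-1-y\ \ge\ \tfrac13\min\{y^2,1\}-(y-298)_+ .
$$

For $y\le298$ it follows from $e^y-1-y\ge\frac13\min\{y^2,1\}$ and $299-y\ge1$. For $y>298$ the left side equals $1-(y-298)$.

Now $(y-298)_+\le y^2/1192$, and the density bound gives $\Pr(|W|\ge d/12)\ge5/6$. Therefore

$$
\mathbb EH\ge\frac13\cdot\frac56\cdot\frac{d^2}{144}-\frac{d^2}{1192}\ge10^{-3}d^2 .\qquad∎
$$

### C.2 Proof of Proposition 8

Each $\rho_t$ is log-concave, and so are its one-dimensional marginals. By Lemma 14, the normalizing constant in step 3 is at most $1+2/N$. (It equals $1$ if $g_t=0$.) Multiplying over rounds,

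$$
\frac1{\mathrm{vol}\,D}\int_D\prod_{t=1}^N\psi(\langle g_t,x-z_t\rangle)\,dx\le e^2 .
$$

Restrict the integral to $U$, take logarithms, and apply Jensen's inequality:

$$
\kappa\sum_{t=1}^N\frac1{\mathrm{vol}\,U}\int_U\big(1-e^{\langle g_t,x-z_t\rangle}\big)\,dx\le2+\log\frac{\mathrm{vol}\,D}{\mathrm{vol}\,U}\le\kappa\xi N .
$$

Take expectations and use (4). For a uniform index $t$, this gives $1-e^\xi\,\mathbb Ee^{-\Delta_t}\le\xi$, and hence $\mathbb E(1-e^{-\Delta_t})\le2\xi$. The variable $1-e^{-\Delta_t}$ is nonnegative, and it exceeds $6\xi$ when $\Delta_t>10\xi$. Markov's inequality completes the proof. ∎

### C.3 Computing the centers

We use the following published results.

- Suppose a convex body has a membership oracle and known concentric inner and outer balls with radius ratio $r$. In time $\mathrm{poly}(k,\log r)$, one can find a linear image of it that contains a unit ball and has diameter at most $4k^2$ (Grötschel et al., 1988, Chapter 4). In time $\mathrm{poly}(k,\log r,1/\gamma)$, one can sample it within total variation $\gamma$ of uniform (Kannan et al., 1997).
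- Suppose a log-concave density can be evaluated up to normalization and is near-isotropic: its mean is within a small absolute constant of the origin, and its covariance lies between $I/2$ and $2I$. Then it can be sampled within total variation $\gamma$ in time $\mathrm{poly}(k,1/\gamma)$ (Lovász & Vempala, 2007, Section 2).
- The one-dimensional marginals of an isotropic log-concave law have fourth moments bounded by an absolute constant (ibid., Section 5).

The first result supplies samples from $\rho_1$. Given samples from $\rho_t$, the third result and Chebyshev's inequality show that $\mathrm{poly}(k,N)$ of them suffice for two purposes, except with probability $1/(400N)$. Their average is an admissible $z_t$, and their empirical mean and covariance put $\rho_t$ in near-isotropic position. The second result then gives a fresh sampler for $\rho_t$.

To obtain samples from $\rho_{t+1}$, accept $x\sim\rho_t$ with probability $e^{-\kappa}\psi(\langle g_t,x-z_t\rangle)$. Since $\psi\ge1$ on $(-\infty,0]$, the acceptance rate is at least $e^{-\kappa}(1/e-1/N)\ge1/4$. Each fresh sampler inherits only an affine map from earlier samplers, so costs do not compound across rounds.

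With inverse-polynomial $\gamma$ and polynomial caps on rejection, all centers are admissible with probability at least $0.99$. If a computation fails, use any point of $D$. Couple this run with one that replaces every inadmissible center by the exact centroid. Proposition 8 applies to the latter run, so the implemented run succeeds with probability at least $2/3-0.01>1/2$. None of this computation accesses $S$.

## D The boundary step

*Proof of Proposition 11.* Apply the rounding from Appendix C.3 to the parameters, and the dual linear map to $Y$. We may then assume that $C_c$ contains a unit ball and has diameter at most $B=4k^2$. Normalize the separating direction so that $\|u\|=1$.

**A distant set with small objective.** Define

$$
U=w+\frac\eta\ell(C_c-w)+16B\sqrt k\,u .
$$

By Lemma 5(3), convexity, and monotonicity along $u$, we have $F\le m(c)+2\eta$ on $U$. The same bound holds on every segment from $w$ to $U$. Draw a uniform unit vector $v$, and let

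$$
D=\{x:\langle v,x-w\rangle\ge B,\ \|x-w\|\le17B\sqrt k\}.
$$

Write $v=g/\|g\|$ with $g$ standard Gaussian. We have $\Pr(\langle g,u\rangle\ge1/2)\ge0.3$ and $\Pr(\|g\|>4\sqrt k)\le1/16$. So $\langle u,v\rangle\ge1/(8\sqrt k)$ with probability at least $1/5$. On this event $U\subseteq D$, and

$$
\log(\mathrm{vol}\,D/\mathrm{vol}\,U)\le k\log(17B\sqrt k\,\ell/\eta)=O(k\Lambda).
$$

**Cuts from boundary samples.** Run Algorithm 1 on $D$ with $\xi=2\eta$. Since $w$ is interior and $\|z_t-w\|\ge B$, the point $z_t$ lies outside $C_c$. By bisection, find $\lambda_t\in[0,1]$ such that

$$
\theta_t=w+\lambda_t(z_t-w)\in C_c,\qquad\mathcal L(\theta_t)\ge\mathcal L_0+c-\eta .
$$

In the original coordinates the segment has length at most $17B\sqrt k\,R$, so $O(\log(2kRG/\eta))$ steps suffice.

Draw $Z_t\sim p^S_{\theta_t}$ and supply $g_t=\lambda_tY(Z_t)$. For $x\in U$, we have $\lambda_t(x-z_t)=w+\lambda_t(x-w)-\theta_t$. Hence (2) gives

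$$
\mathbb E\big[e^{\langle g_t,x-z_t\rangle}\mid\text{history}\big]=e^{F(w+\lambda_t(x-w))-F(\theta_t)}\le e^{2\eta-\Delta_t},\qquad\Delta_t=F(\theta_t)-m(c)\ge0 .
$$

This is (4). A run of $O(k\Lambda/\eta)$ calls thus yields a candidate $\theta_t$ with $\Delta_t\le20\eta$ with probability at least $1/10$. Repeat $O(\log(1/\delta))$ times with fresh $v$. Some candidate then has this property, except with probability $\delta/8$.

**Selecting a candidate.** We use a midpoint ratio, as in Huber (2015). For a candidate $\theta$ with gap $\Delta=F(\theta)-m(c)$, put

$$
b(\theta)=\mathbb E_{p_\theta^S}\,e^{\langle w-\theta,Y\rangle/2}=e^{F((w+\theta)/2)-F(\theta)} .
$$

The midpoint lies in $C_c$ and $F$ is convex, so

$$
e^{-\Delta}\le b(\theta)\le e^{(\eta-\Delta)/2}.
$$

The variable being averaged has second moment $e^{F(w)-F(\theta)}\le2$. Median-of-means with $O(\eta^{-2}\log(1/\delta))$ calls per candidate therefore estimates every $b(\theta)$ within $\eta$, except with probability $\delta/8$.

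The candidate with the largest estimate has $b(\theta)\ge1-22\eta\ge e^{-23\eta}$. Its gap is thus at most $47\eta$. ∎

## E Oracle lower bounds

*Proof of Theorem 12.* Write $q=q_I+q_T$. Call an output *correct* if it meets the two bounds in the theorem.

**A common construction.** Take finitely many types $j$, with probabilities $\nu_j>0$ and spanning vectors $y_j$ such that $\sum_j\nu_jy_j=0$. Each type consists of $M$ points, each with base probability $\nu_j/M$ and statistic $y_j$. One type has statistic $0$, is entirely valid, and contains the single observation. Then $\theta_0=0$ and all sublevels are compact.

Given rational fractions $w_j\in[0,1/2]$, let $S$ contain a uniformly random subset of $w_jM$ points of each type. Compare the real oracles with the following ideal ones.

- An invalidity query at a new point of type $j$ returns a Bernoulli$(w_j)$ bit.
- A truncated call returns a new random point whose type has law proportional to $\nu_jw_je^{\langle\theta,y_j\rangle}$.

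Given any history of at most $q$ answers, the next real and ideal answers differ in total variation by $O(q/(Mw_{\min}))$, where $w_{\min}$ is the least positive fraction. Taking $M$ large, we may assume ideal oracles and success probability at least $0.8$.

If two profiles $(w_j)$ have disjoint sets of correct outputs, their transcripts are at total variation at least $0.6$. By Pinsker's inequality, their KL divergence is then $\Omega(1)$. We bound divergences by the chain rule and by

$$
\mathrm{KL}(\mathrm{Ber}(a')\|\mathrm{Ber}(a))\le2(a'-a)^2/a\qquad(0<a\le1/2). \tag{8}
$$

**The term $1/(\sigma\varepsilon^2)$.** Use four equally likely types with statistics $1,-1,0,0$. Only the last has invalid points. Its invalid fraction is $w$ or $(1+\gamma)w$, for rational $w\in[4\sigma,8\sigma]$ and $\gamma\in[4\varepsilon,5\varepsilon]$. Both instances are separated and have $s_0\ge\sigma$.

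In each instance $F$ is constant, and $\mathrm{OPT}_\alpha=\mathcal L_0+\log(s_0/\alpha)$. By (6), a correct output has NLL within $\varepsilon$ of this value. The two values differ by $\log(1+\gamma)>2\varepsilon$, so no output is correct for both.

Truncated calls have the same law in the two instances. By (8), an invalidity query contributes divergence at most $2\gamma^2w$. Hence $q_I=\Omega(1/(\sigma\varepsilon^2))$.

**The term $k/\varepsilon$.** The case $k=1$ is covered above, so let $d=k-1\ge1$. Use valid types $0,e_k,-e_k$, each of probability $1/6$, and types $\pm e_i$ for $i\le d$, each of probability $1/(4d)$.

Choose a rational $\gamma>0$ with $\gamma^2\in[80\varepsilon,100\varepsilon]$, so that $\gamma\le1/2$. For $b\in\{\pm1\}^d$, give type $\pm e_i$ invalid fraction $(1\pm\gamma b_i)/4$. Then $s_0=1/8$, the direction $e_k$ separates, and

$$
F(\theta)=\mathcal L_0+\log\Big[\frac1{8d}\sum_{i\le d}(\cosh\theta_i+\gamma b_i\sinh\theta_i)\Big].
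$$

Each summand has minimum $r=\sqrt{1-\gamma^2}$, attained where $\tanh\theta_i=-\gamma b_i$. The minimizer of $F$ with $\theta_k=0$ has mass at least $r^2/8>\alpha$. Increasing $\theta_k$ brings the mass to $\alpha$ without changing $F$. Thus $\mathrm{OPT}_\alpha\le\min F-\log\alpha$, and by (6) a correct output has $F(\theta)\le\min F+2\varepsilon$.

A summand with $b_i\theta_i\ge0$ is at least $1$. If a fraction $a$ of the coordinates are of this kind, then $1+a\gamma^2/2\le e^{2\varepsilon}$, so $a\le0.1$. The signs of the output therefore estimate a uniformly random $b$ with expected error fraction at most $0.3$.

Let $P_b$ be the law of the transcript, and let $b^i$ be $b$ with coordinate $i$ flipped. By Assouad's two-point argument, the expected error fraction is at least $\frac12(1-\mathrm{avg}_{b,i}\mathrm{TV}(P_b,P_{b^i}))$. Pinsker's and Jensen's inequalities then give

$$
\mathrm{avg}_b\sum_{i\le d}\mathrm{KL}(P_b\|P_{b^i})\ge0.32\,d .
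$$

An invalidity query contributes $O(\gamma^2)$ to at most one term of this sum. For a truncated call with type law $P$, flipping $b_i$ reweights $P$ by a factor $\omega$. This factor is $1$ off $\{\pm e_i\}$ and satisfies $|\log\omega|\le3\gamma$. The divergence is

$$
\log\mathbb E_P\omega-\mathbb E_P\log\omega\le\mathbb E_P(\omega-1-\log\omega)=O(\gamma^2)\,P(\{\pm e_i\}),
$$

which sums over $i$ to $O(\gamma^2)$. Hence $q=\Omega(d/\gamma^2)=\Omega(k/\varepsilon)$.

**The term $\ell/\varepsilon^2$.** Now let $d=\lfloor\frac12\log(1/(32\alpha))\rfloor$. If $d<17$, then $\ell=O(1)$ and the first bound suffices. Otherwise $d=\Omega(\ell)$. Choose $\gamma\in[150\varepsilon/d,160\varepsilon/d]$ with $e^\gamma$ rational. Define

$$
B_t=\mathrm{Bin}\Big(d,\frac1{1+e^t}\Big),\qquad\Psi(t)=d\log\frac{1+e^{-t}}2,
$$

so that $B_t(j)=B_0(j)e^{-tj-\Psi(t)}$. Let

$$
\chi=\sum_j\frac{(B_\gamma(j)-B_0(j))^2}{B_0(j)}=\big(1+\tanh^2(\gamma/2)\big)^d-1\le d\gamma^2,
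$$

and let $W(j)$ be the $j$th summand divided by $\chi$.

For $0\le j\le d$, type $j$ has statistic $-j$ and probability

$$
\nu_j=\big(B_0(j)+B_\gamma(j)+W(j)\big)/12 .
$$

Add a valid type with statistic $0$ and probability $1/2$. Add another with probability $1/4$ and statistic $4\sum_jj\nu_j\in[d/6,d]$. In instance $b\in\{0,1\}$, set $w_j=B_{b\gamma}(j)/(32\nu_j)\le3/8$. Both instances are separated and have $s_0=1/32$. Their objectives are

$$
F_b(\theta)=\mathcal L_0-\log32+\Psi(\theta+b\gamma)-\Psi(b\gamma),
$$

which are non-increasing and $d$-Lipschitz.

A truncated call contributes divergence $\mathrm{KL}(B_{\theta+\gamma}\|B_\theta)\le d\gamma^2/8$, because $\Psi''\le d/4$. By (8), an invalidity query contributes at most $2\chi W(j)/(32\nu_j)\le\chi$. Each call thus contributes $O(\varepsilon^2/d)$. It remains to show that no output is correct for both instances.

In instance $0$, the function $\log s$ is $2d$-Lipschitz and tends to $-\infty$ as $\theta\to\infty$. So $s(t)=\alpha$ for some $t\ge1$. By convexity,

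$$
\mathcal L'(t)\ge\mathcal L(1)-\mathcal L_0\ge d/6-\log4\ge d/12 .
$$

A correct output for instance $0$ has NLL at most $\mathcal L(t)+\varepsilon$. Its parameter therefore satisfies $\theta\le t+12\varepsilon/d$. Since $\Psi''\ge d/10$ on $[0,2]$,

$$
F_1(t)-F_0(t)=\int_0^\gamma\!\!\int_0^t\Psi''(a+a')\,da'\,da\ge\gamma d/10\ge15\varepsilon .
$$

By (6), the log invalid mass of this output in instance $1$ is at least

$$
F_1(t)-12\varepsilon-\mathcal L(t)-\varepsilon\ge\log\alpha+2\varepsilon .
$$

It is therefore incorrect there, and $q=\Omega(d/\varepsilon^2)=\Omega(\ell/\varepsilon^2)$. ∎

## F Hardness without separation

*Proof of Proposition 13.* Let $\omega=2^{-k}/100$ and $\omega'=\omega/(3\cdot2^kk^2)$. The output space has the following parts.

- An atom $a$ of weight $1$ and an atom $b$ of weight $\omega$, both with statistic $0$.
- For each $v\in\{\pm1\}^k$, an atom $y_v$ of weight $\omega$ and statistic $-v$.
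- For each such $v$, a ray $\{(v,r):r>0\}$ with density $\omega'e^{-r}$ and statistic $rv$.

The observation is $b$. The natural domain is $\Theta=\{\|\theta\|_1<1\}$, and $\mathcal L\to\infty$ at its boundary, so sublevels are compact. By symmetry, $\theta_0=0$. For $u\in\{\pm1\}^k$, let $S_u$ consist of $a$, $y_u$, and every ray except ray $u$.

**The family is powerful.** By symmetry, take $u=(1,\dots,1)$. Up to a constant factor,

$$
e^{F(\theta)}=1+\omega e^{-\langle\theta,u\rangle}+\omega'\sum_{v\ne u}\frac1{1-\langle\theta,v\rangle}.
$$

This function is convex and invariant under coordinate permutations. So replacing $\theta\in\Theta$ by its coordinate average $tu/k$, where $|t|<1$, does not increase it.

For $v\ne u$ we have $\langle u,v\rangle/k\le1-2/k$. The derivative in $t$ on $(-1,1]$ is therefore at most $-\omega/e+\omega'2^kk^2<0$. It follows that $F(u/k)\le F(\theta)$ for every $\theta\in\Theta$.

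Along the segment from $\theta$ to $u/k$, convexity keeps $F$ at most $F(\theta)$, while $\mathcal L\to\infty$. The invalid mass thus passes through every smaller positive value. This is powerfulness.

**Finding a feasible point requires finding $u$.** At every parameter, the atom $b$ and the atoms $y_v$ have total probability below $1/20$. If $p_\theta(S_u)\le1/4$, then ray $u$ has probability above $1/2$. So each $\theta$ succeeds for at most one $u$.

Simulate every truncated call by rejection sampling, so that the algorithm makes only invalidity queries. Run it, with its budget of $q$ calls, against the set $S_\varnothing$ consisting of $a$ and all rays. This set always has mass at least $19/20$, so the simulation makes at most $2q$ queries in expectation.

Each queried point distinguishes $S_\varnothing$ from $S_u$ for at most one $u$. For uniform $u$, the runs against $S_u$ and $S_\varnothing$ therefore differ with probability at most $2q/2^k$. The output of the latter run succeeds for $S_u$ with probability at most $2^{-k}$. Adding these two probabilities proves the proposition. ∎
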